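# Output consensus with private models: The exact energy price of regular memoryless feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thunberg and Hu found the least control energy with which $N$ heterogeneous linear agents can make their outputs coincide at a given time. Their controller requires each agent to know the Gramians of all the others. We determine what is lost when each agent knows only its own model and applies deterministic, memoryless, time-varying feedback of the predicted terminal outputs of all agents. The models are arbitrary, except that their weighted output controllability Gramians lie between $I$ and $RI$. Call a feedback design regular if its accumulated gain is bounded, uniformly over the models, until the agent's remaining Gramian is nearly singular. For regular designs we find the best worst-case ratio to the optimal energy exactly. With two or more outputs it is $1+(N-1)R$, so no such design, linear or not, improves on following a fixed leader. With one output it is $1+R\lfloor N/2\rfloor/\lceil N/2\rceil$ and is attained by following the median, whereas linear designs still pay $1+(N-1)R$. For linear designs a lower bound of $N-2$ holds without regularity.

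## 1 Introduction

This paper concerns finite time output consensus with minimum control energy. Thunberg & Hu (2015) solved this problem with no restriction on the communication topology. For identical agents they gave an open loop controller and an equivalent feedback law, and they extended the open loop solution to heterogeneous agents. In that extension the meeting point is a matrix-weighted average of the outputs that the agents would reach without control. The weights are determined by the dynamics and costs of all agents. The solution thus needs two kinds of global information: signals and models.

Later work has studied the cost of restricting the signals to a graph, for agents with a common known model (Zhang & Hu 2016, Chen & Chen 2020). We keep the complete graph and restrict the knowledge of the models. Each agent designs a memoryless feedback law from its own model alone, and we ask how close the system can come to the optimal energy.

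Suppose, for example, that all agents have the same weighted Gramian over the whole horizon. The optimal meeting point is then a plain average, and the open loop controller needs no foreign model. One might expect the same of a feedback law. We show that, with at least two outputs, every regular feedback design uses $N$ times the optimal energy in the worst case. Appointing a leader achieves exactly this factor. With a single output, following the median loses at most a factor $2$, although regular linear designs still lose $N$. Theorem 4 gives the exact values for every $N$ and every bound on the spread of the Gramians. Section 4 removes the regularity assumption for linear designs. The lower bounds use agents with widely separated time scales, and they do not apply to controllers with memory.

The closest earlier work is on control design with limited model information (Langbort & Delvenne 2010, Farokhi, Langbort & Johansson 2013), from which we take the competitive ratio. It treats linear regulators for coupled discrete time plants, with no terminal agreement constraint. Dereniowski et al. (2014) bound the rendezvous time of two agents with private travel times on a graph. We know of no earlier competitive bound for the problem considered here.

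Several ideas come from other fields. In social choice, strategy-proofness leads to median rules on the line (Moulin 1980) and, for general quadratic preferences, to dictatorship in higher dimensions (Border & Jordan 1983). The factor $2$ of the median for squared distances appears in Feldman & Wilf (2013), and our argument with two clusters follows a pattern used there and by Procaccia & Tennenholtz (2013). Our agents are cooperative, so those lower bounds do not apply. The constraint here is that an agent cannot tell which of the others have used up their control authority. We exploit this by comparing indistinguishable executions, as is done for wait-free algorithms (Herlihy 1991) and oblivious robots (Suzuki & Yamashita 1999).

## 2 Preliminaries

There are $N\ge2$ output controllable agents

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^p,\qquad t\in[0,T].$$

Their state and input dimensions may differ. They must achieve $y_1(T)=\dots=y_N(T)$, and the cost is

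$$J=\int_0^T\sum_{i=1}^Na_i|u_i|^2\,dt,\qquad a_i>0 .$$

We call $\theta_i=(A_i,B_i,C_i,a_i)$ the *model* of agent $i$. Define

$$z_i=C_ie^{A_i(T-t)}x_i,\qquad v_i=\sqrt{a_i}\,u_i,$$

$$H_i(t)=a_i^{-1/2}C_ie^{A_i(T-t)}B_i,\qquad W_i(t)=\int_t^TH_i(s)H_i(s)^\top ds .$$

Thus $z_i$ is the predicted terminal output, and

$$\dot z_i=H_iv_i,\qquad z_i(T)=y_i(T),\qquad J=\int_0^T\sum_i|v_i|^2dt .$$

Output controllability gives $W_i(t)\succ0$ for $t<T$. The initial value of $z=(z_1,\dots,z_N)$ can be any vector in $\mathbb R^{pN}$. We write $H_\theta,W_\theta$ for the matrices of a model $\theta$, and $P_E$ for the orthogonal projection onto a subspace $E$.

In this notation, the solution with full model information reads as follows.

**Theorem 1 (Thunberg & Hu 2015).** *Let $Q_i=W_i(0)^{-1}$. The least cost of meeting at $\alpha\in\mathbb R^p$ is*

$$J(\alpha)=\sum_i(z_i(0)-\alpha)^\top Q_i(z_i(0)-\alpha).$$

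*The optimal cost is $J^*=J(\alpha^*)$, where $\alpha^*=(\sum_iQ_i)^{-1}\sum_iQ_iz_i(0)$.*

Substitution shows that $J(\alpha)$ is attained by the feedback and trajectory

$$v_i=H_i^\top W_i(t)^{-1}(\alpha-z_i),\qquad z_i(t)=\alpha+W_i(t)Q_i(z_i(0)-\alpha).\tag{1}$$

For $R\ge1$, let $\Theta_R$ be the set of all models with $I\preceq W_\theta(0)\preceq RI$. A *protocol* assigns to each label $i$ and each $\theta\in\Theta_R$ a function $\phi_i^\theta(t,z)$. Agent $i$ applies

$$v_i=\phi_i^{\theta_i}(t,z).$$

Each function is measurable in $t$. On compact subsets of $[0,T)\times\mathbb R^{pN}$ it is bounded, and Lipschitz in $z$ uniformly in $t$. A protocol may depend on $N$ and $R$, and it need not use relative information only. It is *linear* if all its functions are linear in $z$.

An *execution* is the closed loop solution for given models and a given $z(0)$. The *competitive ratio* of a protocol is the least $\Gamma$ such that every execution exists on $[0,T)$, reaches consensus at time $T$, and satisfies $J\le\Gamma J^*$. It is infinite if there is no such number.

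Let $L_i^\theta(t,\rho)$ be the Lipschitz constant of $z\mapsto H_\theta(t)\phi_i^\theta(t,z)$ on the ball $|z|\le\rho$. The protocol is *regular* if, for every $\rho>0$,

$$\ell(\rho):=\sup_{i,\theta}\int_{\{t:\;W_\theta(t)\succeq I/\rho\}}L_i^\theta(t,\rho)\,dt<\infty .\tag{2}$$

No growth condition is placed on $\ell$. In particular, the gains may blow up as the remaining Gramian becomes singular. If $\alpha$ in (1) is replaced by a fixed $k$-Lipschitz function of $z$, the resulting protocol is regular, with $\ell(\rho)\le(k+1)\rho pR$.

**Lemma 2.** *If $\Gamma<\infty$, then in every execution $|z(t)|\le(1+\sqrt{R\Gamma})|z(0)|$. For every subspace $E$ and all $s\le t\le T$,*

$$|P_E(z_i(t)-z_i(s))|\le\sqrt\Gamma\,|z(0)|\;\|P_E(W_i(s)-W_i(t))P_E\|^{1/2}.$$

*Proof:* Since $Q_i\preceq I$, we have $J\le\Gamma J^*\le\Gamma|z(0)|^2$. Apply the Cauchy–Schwarz inequality to $\int_s^tP_EH_iv_i$. The same inequality gives $|z(t)-z(0)|^2\le RJ$. ∎

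## 3 Finite time consensus with private models

We address the following problem.

**Problem 3.** Given $N$, $p$ and $R$, find the least competitive ratio of a regular protocol.

**Theorem 4.** *Let $N\ge2$ and $R\ge1$.*

*(a) If $p\ge2$, the least competitive ratio of a regular protocol is*

$$1+(N-1)R .$$

*It is attained by the linear protocol*

$$v_i=H_i^\top W_i(t)^{-1}(z_1-z_i).\tag{3}$$

*(b) If $p=1$, the least competitive ratio of a regular protocol is*

$$1+R\,\frac{\lfloor N/2\rfloor}{\lceil N/2\rceil}.$$

*It is attained by*

$$v_i=H_i^\top W_i(t)^{-1}(\operatorname{med}(z)-z_i),\tag{4}$$

*where $\operatorname{med}(z)$ is the $\lceil N/2\rceil$-th smallest entry of $z$.*

*(c) If $p=1$, the least competitive ratio of a regular linear protocol is $1+(N-1)R$, attained by (3).*

Both (3) and (4) use only relative information. The lower bounds need only stable, fully actuated agents with $p$ states. When the time constants of such agents are far apart, the agents effectively act one after another, and none of them knows its place in the order. The next three lemmas make this precise. In them we fix a regular protocol with $\Gamma<\infty$.

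For $\lambda>0$ put

$$\beta_\lambda^2=\frac{2\lambda}{1-e^{-2\lambda T}},\qquad w_\lambda(t)=\frac{1-e^{-2\lambda(T-t)}}{1-e^{-2\lambda T}} .$$

The function $w_\lambda$ decreases from $1$ to $0$ on $[0,T]$. For fixed $t<T$ it is nondecreasing in $\lambda$ and tends to $1$ as $\lambda\to\infty$. For a nonzero subspace $E$ and $\lambda\le\mu$, let $\theta(E,\lambda,\mu)$ be the model

$$A=-\lambda P_E-\mu P_{E^\perp},\qquad B=\beta_\lambda P_E+\beta_\mu P_{E^\perp},\qquad C=I,\qquad a=1 .$$

Its Gramian is $W(t)=w_\lambda(t)P_E+w_\mu(t)P_{E^\perp}$. For $r\in\{1,R\}$, let $\theta_r(\mu)$ be the model $(-\mu I,\beta_\mu I,I,1/r)$, whose Gramian is $rw_\mu(t)I$. All these models belong to $\Theta_R$.

**Lemma 5.** *Consider two executions $z,z'$ with initial norms at most $b$ and meeting points $\alpha,\alpha'$. Suppose agent $i$ has the model $\theta(E,\lambda,\mu)$ in both. Let $s<t<T$ and $\eta>0$ satisfy $w_\lambda(s)\ge\eta^2\ge w_\lambda(t)$, and put*

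$$\Delta=|z_i(s)-z_i'(s)|+\sup_{[s,t]}|z_{-i}-z'_{-i}|,$$

*where $z_{-i}$ omits agent $i$. Then*

$$|P_E(\alpha-\alpha')|\le2b\sqrt\Gamma\,\eta+e^{\ell(\rho)}\Delta,\qquad\rho=\max\{\eta^{-2},(1+\sqrt{R\Gamma})b\}.$$

*Proof:* Choose $\tau\in[s,t]$ with $w_\lambda(\tau)=\eta^2$. On $[s,\tau]$ we have $W_i\succeq I/\rho$, and both executions lie in the ball of radius $\rho$. Agent $i$ uses the same feedback in both. By (2) and Grönwall's inequality,

$$|z_i(\tau)-z_i'(\tau)|\le e^{\ell(\rho)}\Delta .$$

By Lemma 2, each of $P_Ez_i$ and $P_Ez_i'$ changes by at most $b\sqrt\Gamma\,\eta$ between $\tau$ and $T$. ∎

A *move* is a pair $m=(i,E)$ of an agent and a nonzero subspace. It is *full* if $E=\mathbb R^p$.

**Lemma 6.** *There are continuous maps $f_m:\mathbb R^{pN}\to E$, one for each move $m=(i,E)$, with the following property. Let $M_m(z)$ be $z$ with $z_i$ replaced by $f_m(z)+P_{E^\perp}z_i$. Take any $z^0$ and any moves $m_l=(i_l,E_l)$, $l=1,\dots,k$, of distinct agents, and put $z^l=M_{m_l}(z^{l-1})$. Let $r_i=1$ for the moving agents, and choose any $r_i\in\{1,R\}$ for the others. Then some $\alpha\in\mathbb R^p$ satisfies*

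$$f_{m_l}(z^{l-1})=P_{E_l}\alpha,\qquad l=1,\dots,k,\tag{5}$$

$$\sum_i\frac{|z_i^0-\alpha|^2}{r_i}\le\Gamma\min_{\xi\in\mathbb R^p}\sum_i\frac{|z_i^0-\xi|^2}{r_i}.\tag{6}$$

*If the protocol is linear, so are the maps $f_m$.*

*Proof:* To avoid repeated extraction of subsequences, we take all limits along one free ultrafilter on the positive integers. Such limits exist for bounded sequences, agree with ordinary limits when those exist, and commute with continuous functions. The bounds we need are supplied by Lemma 2. Define $t(\lambda)<T$ by $w_\lambda(t(\lambda))=1/\lambda$.

The *reference execution* for $m=(i,E)$ starts at $z$. In it, agent $i$ has the model $\theta(E,\lambda,\mu)$ and all other agents have $\theta_1(\mu)$. Denote its meeting point by $\alpha_{m,\lambda,\mu}(z)$, and set

$$f_m(z)=\lim_\lambda\lim_\mu P_E\,\alpha_{m,\lambda,\mu}(z).$$

This is linear in $z$ if the protocol is linear.

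As $\mu\to\infty$, the displacements of the other agents on $[0,t(\lambda)]$ tend to zero uniformly. Lemma 5 on this interval therefore gives, for $|z|,|z'|\le b$ and every $\eta\in(0,1)$,

$$|f_m(z)-f_m(z')|\le2b\sqrt\Gamma\,\eta+2e^{\ell(\rho)}|z-z'| .$$

Hence $f_m$ is continuous.

Now consider the execution $z(\cdot)$ from $z^0$ in which agent $i_l$ has the model $\theta(E_l,\lambda_l,\mu)$ and each remaining agent $j$ has $\theta_{r_j}(\mu)$. Write

$$\operatorname{Lim}=\lim_{\lambda_1}\cdots\lim_{\lambda_k}\lim_\mu ,$$

with the rightmost limit taken first. Let $\alpha$ be the limit of the meeting points. Theorem 1 and the bound $J\le\Gamma J^*$ give (6).

Put $t_0=0$ and $t_l=t(\lambda_l)$. Then

$$\operatorname{Lim}w_{\lambda_l}(t_l)=0,\qquad\operatorname{Lim}w_{\lambda_l}(t_j)=1\quad(j<l),\qquad\operatorname{Lim}w_\mu(t_l)=1 .$$

In taking the limit we may thus assume that $t_0<\dots<t_k$. By Lemma 2, in the limit only the component $P_{E_l}z_{i_l}$ changes on $[t_{l-1},t_l]$, and its value at $t_l$ is $P_{E_l}\alpha$.

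Suppose inductively that $\operatorname{Lim}z(t_{l-1})=z^{l-1}$. On $[t_{l-1},t_l]$, compare $z(\cdot)$ with the reference execution for $m_l$ that has parameters $\lambda_l,\mu$ and starts at $z^{l-1}$ at time $0$. In the limit, the reference execution is still at $z^{l-1}$ at time $t_{l-1}$, and its agents other than $i_l$ do not move before $t_l$. So $\operatorname{Lim}\Delta=0$ in Lemma 5. Since $\eta$ is arbitrary, $P_{E_l}\alpha=f_{m_l}(z^{l-1})$. This proves (5) for the index $l$ and shows that $\operatorname{Lim}z(t_l)=z^l$. ∎

We write $f_i$ and $M_i$ for the full move of agent $i$. Let $\mathcal L_i$ be the closure of the range of $M_i$. Informally, $\mathcal L_i$ consists of the states in which agent $i$ may already have fixed the meeting point.

**Lemma 7.**

*(i) Let $S$ be a nonempty proper subset of the agents. Suppose $z_i=c$ on $S$ and $z_i=c'\ne c$ off $S$. If $f_j(z)=c$ for some $j\notin S$, then*

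$$\Gamma\ge1+R\,\frac{N-|S|}{|S|}.$$

*(ii) If $z^0\in\mathcal L_i$, then every sequence of moves of distinct agents other than $i$ satisfies $f_{m_l}(z^{l-1})=P_{E_l}z_i^0$ for all $l$.*

*(iii) If $N\ge3$, there is no map $\sigma$ such that $\sigma(i)\neq i$ and $f_i(z)=z_{\sigma(i)}$ for all $i$ and $z$.*

*Proof:* (i) Apply Lemma 6 to the full move of $j$, with $r_i=R$ on $S$ and $r_i=1$ elsewhere. Then $\alpha=c$. Put $q=|S|/R$ and $q'=N-|S|$. After division by $|c-c'|^2$, inequality (6) reads $q'\le\Gamma qq'/(q+q')$.

(ii) If $z^0=M_i(z)$, start at $z$ and put the full move of $i$ in front of the sequence. Then (5) gives $\alpha=z^0_i$, and the claim follows. It extends to the closure by continuity.

(iii) By (5), $f_j(M_i(z))=f_i(z)$ for $j\ne i$. For such a map $\sigma$, this says that $\sigma(j)\in\{i,\sigma(i)\}$. Taking $j=\sigma(i)$ gives $\sigma(\sigma(i))=i$ for every $i$, so $\sigma$ is a bijection. But its range is $\{1,\sigma(1)\}$, which is impossible for $N\geq3$. ∎

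*Proof of Theorem 4:*

**Step 1: The upper bounds.** Protocols (3) and (4) are regular by the observation after (2). In this step $z_i$ denotes an initial value.

Under (3), agent 1 applies no input, so the cost is $J(z_1)$. Put $\kappa=(N-1)R$ and $|d|_Q^2=d^\top Qd$. Since $\sum_{i\ge2}Q_i\preceq\kappa Q_1$,

$$J(z_1)\le\sum_{i\ge2}\Big((1+\kappa)|z_i-\alpha^*|^2_{Q_i}+(1+\kappa^{-1})|z_1-\alpha^*|^2_{Q_i}\Big)\le(1+\kappa)J^* .$$

Now let $p=1$, and let $\alpha$ be the initial median. Along the trajectory in (1), each difference $z_i(t)-\alpha$ keeps its sign for $t<T$. The median therefore stays at $\alpha$, and this trajectory is the execution of (4).

By translation and reflection of the initial values in the cost formulas, assume $\alpha=0$ and $\alpha^*\ge0$. At least $\lceil N/2\rceil$ of the $z_i$ are then nonpositive. Let $q_+$ be the sum of the $Q_i$ with $z_i>0$, and $q_-$ the sum of the others. We have $0\le\sum_iQ_iz_i\le\sqrt{q_+J}$, and hence

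$$J^*=J-\frac{(\sum_iQ_iz_i)^2}{q_++q_-}\ge\frac{q_-}{q_++q_-}\,J .$$

Finally, $q_+\le\lfloor N/2\rfloor$ and $q_-\ge\lceil N/2\rceil/R$. This gives the upper bound in (b).

**Step 2: A lower bound for every $p$.** Take a regular protocol with $\Gamma<\infty$. Choose $S$ with $|S|=\lfloor N/2\rfloor$, and let $z$ equal $c$ on $S$ and $c'\ne c$ off $S$. Fix $i\in S$ and put $\alpha=f_i(z)$.

If $\alpha=c'$, Lemma 7(i) applied to the complement of $S$ gives $\Gamma\ge1+R\lfloor N/2\rfloor/\lceil N/2\rceil$.

If $\alpha\ne c'$, let all agents of $S$ make full moves, beginning with $i$, and then let some $j\notin S$ make one. By (5) they all move to $\alpha$. Just before $j$ moves, the state equals $\alpha$ on $S$ and $c'$ off $S$. Lemma 7(i) at this state gives $\Gamma\ge1+R\lceil N/2\rceil/\lfloor N/2\rfloor$.

This proves (b). It also proves (a) and (c) for $N=2$, so from now on $N\ge3$.

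**Step 3: An invariance of $\mathcal L_i$ for $p\ge2$.** Let $z\in\mathcal L_i$, $c=z_i$ and $j\ne i$, and let $e$ be a unit vector. We claim that the state remains in $\mathcal L_i$ after the replacement

$$z_j\ \longmapsto\ c+ee^\top(z_j-c).\tag{7}$$

Choose a third agent $k$ and a unit vector $g\ne\pm e$. Starting at $z$, make the moves $(j,e^\perp)$ and $(k,g^\perp)$. By Lemma 7(ii), the resulting state $z'$ has

$$z_j'=c+ee^\top(z_j-c),\qquad z_k'=c+gg^\top(z_k-c).$$

Now apply Lemma 6, starting at $z$, to these two moves followed by the full move of $i$. The first two equations in (5) say that $\alpha-c$ is a multiple of both $e$ and $g$. Hence $\alpha=c$, and the third equation gives $f_i(z')=c$. Thus $z'=M_i(z')\in\mathcal L_i$.

Let $g$ tend to a unit vector orthogonal to $z_k-c$, through vectors different from $\pm e$. Then $z_k'\to z_k$. Since $\mathcal L_i$ is closed, the claim follows.

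**Step 4: The lower bound in (a).** We first show that some $\mathcal L_i$ contains a state with $z_j\ne z_i$ for all $j\ne i$. Otherwise $f_i(z)\in\{z_j:j\ne i\}$ for all $i$ and $z$. For $p\ge2$, the states with pairwise distinct entries form a connected dense set. By continuity, the index selected by $f_i$ is constant on this set. Hence $f_i(z)=z_{\sigma(i)}$ everywhere, contrary to Lemma 7(iii).

Fix such $i$ and $z$. Put $c=z_i$ and $\delta=\min_{j\ne i}|z_j-c|>0$.

Finitely many orthogonal projections onto lines can carry a vector $d$ to any $d'$ with $0<|d'|<|d|$. Indeed, let $\gamma$ be the angle between them. Turning from $d$ to the direction of $d'$ in $n$ equal steps multiplies the length by $\cos^n(\gamma/n)$, which tends to $1$. Turning away by an angle $\psi$ and back then multiplies it by $\cos^2\psi$, which can be any number in $(0,1]$.

Applying (7) repeatedly, to one agent at a time, we obtain

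$$\{z:\ z_i=c,\ \ 0<|z_j-c|<\delta\ \text{ for all }j\ne i\}\subset\mathcal L_i .\tag{8}$$

Choose a state in this set in which all agents other than $i$ coincide. By Lemma 7(ii), $f_j(z)=c$ for $j\ne i$. Lemma 7(i) with $S=\{i\}$ gives $\Gamma\ge1+(N-1)R$.

**Step 5: The lower bound in (c).** Write $f_i(z)=\sum_jc_{ij}z_j$. Inequality (6) at a state with equal entries gives $\sum_jc_{ij}=1$.

Suppose that all $c_{ii}$ vanish. Given $i$, choose $j$ with $c_{ij}\ne0$. The identity $f_j(M_i(z))=f_i(z)$ reads

$$(1-c_{ji})f_i(z)=\sum_{k\ne i,j}c_{jk}z_k .$$

The coefficient of $z_j$ gives $c_{ji}=1$, so the right side vanishes and $f_j(z)=z_i$. Exchanging $i$ and $j$ gives $f_i(z)=z_j$. Since $i$ was arbitrary, this contradicts Lemma 7(iii).

So $c_{ii}\ne0$ for some $i$. Then $M_i$ is onto and $\mathcal L_i=\mathbb R^N$. The last paragraph of Step 4 completes the proof. ∎

Call a protocol *anonymous* if its functions are equivariant under relabelling of the agents. Call it *relative* if they depend only on the differences $z_j-z_k$. The median protocol has both properties. For vector outputs it has no counterpart.

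**Corollary 8.** *If $p\ge2$ and $N\ge3$, every regular, anonymous and relative protocol has infinite competitive ratio, even for $R=1$.*

*Proof:* Suppose $\Gamma<\infty$. The maps $f_i$ inherit the translation and relabelling symmetries of the reference executions. By (8), every state with distinct entries and diameter less than $\delta$ then lies in both $\mathcal L_1$ and $\mathcal L_2$. Lemma 7(ii) gives $z_1=f_3(z)=z_2$, a contradiction. ∎

**Remark 9.** The lower bounds use (2) only for the models $\theta(E,\lambda,\mu)$, and the bound may depend on $E$. For fixed subspaces, the optimal feedback with full model information satisfies a bound of the same kind on these models and the $\theta_r(\mu)$. That feedback is (1) with

$$\alpha=\Big(\sum_jW_j(t)^{-1}\Big)^{-1}\sum_jW_j(t)^{-1}z_j .$$

This is a weighted least squares solution for a fixed matrix with positive diagonal weights. It is therefore a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal & Teboulle 1990). Its Lipschitz constant is thus bounded independently of $t$ and of the time constants. So the gain bound that the proof uses does not by itself exclude the optimal law.

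## 4 Extension to linear protocols with unrestricted gains

Without (2), an agent may react strongly to very small motions of the others, and Lemma 5 is no longer available. For linear protocols we get around this by fixing the model of one agent first and then making the motions of the others smaller still.

**Theorem 10.** *Let $N\ge3$, $p\ge1$ and $R\ge1$. Every linear protocol, regular or not, has*

$$\Gamma\ge\frac{N(N-2)}{N-1}>N-2 .$$

*If $N\ge p+3$, then $\Gamma\ge N$. In that case, for $R=1$, protocol (3) is optimal among all linear protocols.*

*Proof:* Assume $\Gamma<\infty$. Fix $0=t_0<t_1<\dots<t_4=T$ and put $I_l=[t_{l-1},t_l]$. For each $l$ and each $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, choose a polynomial $h$ with

$$\int_0^Th^2\,dt=1,\qquad\int_{[0,T]\setminus I_l}h^2\,dt\le\varepsilon^2 .$$

Every polynomial is the impulse response of a chain of integrators with a suitable output. Hence $p$ parallel chains give a model $\vartheta_l(\varepsilon)\in\Theta_1$ with $H(t)=h(t)I$. By Lemma 2, an agent with this model moves by $O(\varepsilon)|z(0)|$ before $I_l$ and after $I_l$.

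Agent $N$ always has the model $\vartheta_3(\varepsilon)$. For distinct $j,k<N$, consider three systems:

- In $X_0$, all other agents have $\vartheta_4(\delta')$.
- $X_j$ is $X_0$ with the model of $j$ replaced by $\vartheta_1(\delta)$.
- $X_{jk}$ is $X_j$ with the model of $k$ replaced by $\vartheta_2(\delta')$.

Let $\operatorname{Lim}$ denote the ultrafilter limit in which first $\delta'\to0$, then $\delta\to0$, and then $\varepsilon\to0$. The meeting points are uniformly bounded linear functions of the initial value $z$. Write the limit for $X_0$ as $Dz=\sum_kD_kz_k$. When all $z_k$ agree we have $J^*=0$ and no agent moves, so $\sum_kD_k=I$.

**Step 1.** For a given $z$, the systems $X_j$ and $X_{jk}$ have the same limiting meeting point $\alpha$. To see this, fix $\varepsilon$ and $\delta$. On $I_1$, the pair $(z_j,z_N)$ obeys the same linear equation with bounded coefficients in both systems. The other agents, which drive this equation, move by $O(\delta')$. So the two values of $z_j(t_1)$ agree as $\delta'\to0$. Each is within $O(\delta)$ of its meeting point.

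**Step 2.** In both $X_j$ and $X_{jk}$ we have

$$\alpha=D\operatorname{Lim}z(t_2).\tag{9}$$

Indeed, the transition matrix $\Phi$ of $X_0$ from $0$ to $t_2$ is $I+O(\varepsilon+\delta')$. Compare the given execution with the execution of $X_0$ that starts at $\Phi^{-1}z(t_2)$. They coincide at $t_2$. On $I_3$, all agents other than $N$ move by $O(\delta+\delta')$, and agent $N$ uses the same bounded gains in both. The two values of $z_N(t_3)$ therefore differ by at most $c_\varepsilon(\delta+\delta')$, where $c_\varepsilon$ does not depend on $\delta$ or $\delta'$. Each is within $O(\varepsilon)$ of its meeting point. Taking the limit gives (9).

**Step 3.** In $X_j$, the vector $\operatorname{Lim}z(t_2)$ is $z$ with $z_j$ replaced by $\alpha$. In $X_{jk}$, the entry $z_k$ is replaced by $\alpha$ as well. Subtracting the two instances of (9) gives

$$D_k(z_k-\alpha)=0\qquad(k\ne j,N).$$

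The instance for $X_j$ reads $\sum_{k\ne j}D_k(z_k-\alpha)=0$, so the same equation holds for $k=N$. Thus the linear map $z\mapsto(D_kz_k)_{k\ne j}$ factors through $\alpha\in\mathbb R^p$, and

$$\sum_{k\ne j}\operatorname{rank}D_k\le p\qquad(j<N).$$

Put $d=\sum_k\operatorname{rank}D_k$. Summing over $j<N$ gives $(N-2)d\le(N-1)p$. If $N\ge p+3$, this forces $d\le p$, because $d$ is an integer.

**Step 4.** Let $\bar z$ be the mean of the $z_i$. Theorem 1, applied to $X_0$, gives in the limit

$$\sum_i|z_i-\bar z|^2+N|Dz-\bar z|^2\le\Gamma\sum_i|z_i-\bar z|^2 .$$

The map $F:z\mapsto Dz-\bar z$ vanishes on states with equal entries, and $FF^\top=\sum_kD_kD_k^\top-I/N$. Hence

$$\Gamma\ge1+N\|F\|^2=N\lambda_{\max}\Big(\sum_kD_kD_k^\top\Big)\ge\frac Np\sum_k\|D_k\|_{\mathrm F}^2 ,$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. On the other hand,

$$p=\sum_k\operatorname{tr}D_k\le\sum_k\sqrt{\operatorname{rank}D_k}\,\|D_k\|_{\mathrm F}\le\sqrt d\,\Big(\sum_k\|D_k\|_{\mathrm F}^2\Big)^{1/2}.$$

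So $\Gamma\ge Np/d$, and both bounds follow from Step 3. The last assertion follows from Step 1 of the proof of Theorem 4. ∎

We do not know whether a protocol that is neither linear nor regular can improve on (3) when $p\ge2$.
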